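# The Expressivity Gap in Deep Reinforcement Learning Is Typical

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Luo and Ma constructed MDPs with simple dynamics in which every near-optimal policy has a number of pieces exponential in the horizon $H$. Their dynamics are tuned to the horizon at precision $2^{-H}$, and their evidence that the phenomenon is common was experimental. We prove that no tuning is needed.

For almost every expanding piecewise linear dynamics on the interval, consider tracking a periodic orbit during the last part of the episode. Every policy with at most $e^{cH}$ pieces loses a constant fraction of the optimal return. The result covers more than 97% of the dynamics in their SEMI-RAND ensemble. In their RAND ensemble, with its stationary reward $r(s)=s$, the same gap has positive probability.

In every dimension, a small random offset of any sufficiently expanding smooth dynamics produces the gap with high probability. Under a random smooth perturbation, the lower bound holds for every controller described by at most $e^{cH}$ bits, whatever its depth or architecture. No complexity assumption is used.

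## 1 Introduction

A reinforcement learning agent can store a policy or a $Q$-function, or it can store a model and plan. Planning saves space when the dynamics are much simpler than every good policy. Dong, Luo and Ma (2019) showed that this can happen on the unit interval. For the dynamics $s\mapsto 2s+2^{-H}a \bmod 1$, a policy needs exponentially many pieces to earn 92% of the optimal return.

The example matters for practice only if it is representative. Its authors hypothesized that it is, counted pieces in randomly generated MDPs, and inferred that the phenomenon has positive measure. They left the analysis of random dynamics open. They also asked about higher dimensions, about norms in place of network size, and about other architectures.

We study the following question. *For a typical dynamics, fixed independently of the horizon, does a constant level of performance require an exponentially large policy?*

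Our answer is yes for uniformly chaotic dynamics with discrete actions, on a task that rewards preparation. The mechanism differs from the bit manipulation of the original example. Each step offers the agent a choice, and a planner can combine $T$ choices to place the state within $e^{-cT}$ of a target. The state then follows an unstable orbit for $\Omega(T)$ steps. A policy with $P$ pieces cannot accumulate its choices in this way. However long it runs, the density of its state stays below a fixed power of $P$.

Our contributions are as follows.

1. We prove an $e^{\Omega(H)}$ lower bound, at constant suboptimality, for almost every expanding piecewise linear dynamics. The order of the exponent is optimal, and the bound applies to weight norms as well as pieces (Section 4.1).
2. We prove that a RAND MDP, with its original reward and the discounted objective, has the exponential gap with positive probability. This confirms the positive-measure hypothesis (Section 4.2).
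3. We extend the gap to nonlinear dynamics in every dimension and, for random smooth dynamics, to every architecture (Section 4.3).
4. We show that discreteness matters. A continuous actuator of almost any strength restores polynomial size (Section 4.4).

## 2 Related Work

**Comparisons with Prior Theoretical Work.** To our knowledge, earlier exponential separations at constant suboptimality all use dynamics designed for the purpose.

- **Representation complexity.** Zhu, Huang and Russell (2024) separate models from $Q$-functions for constant-depth Boolean circuits, in a family of majority MDPs. Liberatore (2004) and Feng and Zhong (2024) encode hard computational problems in MDPs, so their size bounds rest on complexity assumptions. Ghugare et al. (2026) construct tasks that separate policies by running time.
- **Chaos in reinforcement learning.** Wang, Herbert and Gao (2023) and Rudd-Jones, Musolesi and Pérez-Ortiz (2026) study the irregularity of values and objectives in chaotic systems. Irregularity alone does not exclude a small near-optimal policy.
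- **Control with limited information.** Fagnani and Zampieri (2004) relate the number of quantizer cells to performance in linear systems. Nair et al. (2004) relate stabilization to entropy. Shinbrot et al. (1990) use chaos to reach small targets quickly with continuous controls.

**Related Techniques.** Our density bounds build on Lasota and Yorke (1973) and use the oscillation seminorm of Keller (1985). Exponential separation is the condition of Hochman (2014).

Our one-dimensional targeting lemma adapts the convolution argument of Shmerkin (2014) to finitely many steps and to scales below the cylinder length. It uses a theorem of Shmerkin (2019). Baker (2023) studies related approximation questions for overlapping iterated function systems.

In higher dimension we average over a parameter, as in the transversality method (Solomyak, 1995). We handle arbitrary descriptions by the multi-instance method (Impagliazzo and Kabanets, 2010; Chung et al., 2020). The advantage of saving early choices for later use has an analogue in random energy models (Addario-Berry and Maillard, 2020).

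## 3 Preliminaries

**Markov Decision Process.** The state space $\mathcal S$ is $[0,1]$ or the torus $\mathbb T^d$. The action set $\mathcal A\supseteq\{0,1\}$ is finite. The initial state $s_0$ is uniform, and $s_{h+1}=f_{a_h}(s_h)$. We write $f_w$ for the map that executes an action word $w$. For a reward $r:\mathcal S\to[0,1]$ we use two objectives:
$$\text{window: }\ \eta(\pi)=\mathbb E\sum_{h=H-n}^{H-1}r(s_h),\quad n=\lfloor\alpha H\rfloor;$$
$$\text{discounted: }\ \eta(\pi)=\mathbb E\sum_{h\ge0}\gamma^hr(s_h),\quad \gamma=1-1/H.$$
The first describes tasks in which the agent prepares and is then evaluated. We write $V^\pi(s)$ and $V^\star(s)$ for the returns from $s_0=s$, and $\eta^\star$ for the optimum.

**Variation of a Policy.** A Markov policy $\pi_h(a\mid s)$ may be randomized and time-dependent. On the interval its *variation* is
$$P(\pi)=1+\sup_h\sum_a\operatorname{Var}\pi_h(a\mid\cdot),$$
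where $\operatorname{Var}$ is total variation. On the torus it is
$$P(\pi)=1+\sup_{h,\ \varepsilon>0}\ \varepsilon^{-1}\sum_a\int\operatorname*{osc}_{B(s,\varepsilon)}\pi_h(a\mid\cdot)\,ds.$$

**Neural Networks.** A policy that is constant on each of $N$ convex pieces has variation $O(N)$. A ReLU network with $L$ hidden layers of width $m$ has at most $(m+1)^{dL}$ convex linear regions. Its greedy policy therefore has variation $O((m+1)^{dL})$. A softmax policy with $K$-Lipschitz logits has variation $O(1+K)$, and $K$ is at most the product of the operator norms of the layers.

**Problem Setting and Notation.** The positive constants $c,C$ may change from line to line. They never depend on $H$ or on the policy.

**Definition 3.1.** An MDP has a *$c$-gap at horizon $H$* if every Markov policy with $P(\pi)\le e^{cH}$ satisfies $\eta(\pi)\le\eta^\star-cH$.

Since $\eta^\star\le H$, such a policy earns at most $(1-c)\eta^\star$.

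## 4 Approximability of Policies for Typical Dynamics

### 4.1 Almost every expanding dynamics on the interval

Let each $f_a:[0,1]\to[0,1]$ be continuous and piecewise linear. We call $f$ *expanding* if all slopes exceed $1$ in absolute value. A *periodic orbit* is the finite set of states of a periodic state-action trajectory.

**Theorem 4.1.** *Fix the action set and the positions of the kinks. For Lebesgue-almost every choice of values at the kinks and endpoints that makes $f$ expanding, there are an open interval $J^\circ$ and $\alpha_0>0$ with the following properties.*

*Some periodic orbit meets $J^\circ$. Let $O$ be any periodic orbit reachable from a point of $J^\circ$. Let $r$ be any continuous reward with $r^{-1}(1)=O$, and let $0<\alpha\le\alpha_0$. Then, for some $c>0$, the window objective has a $c$-gap at every sufficiently large horizon.*

Neither $f$ nor $r$ depends on $H$. The squared tracking loss $r(s)=1-\operatorname{dist}(s,O)^2$ is one admissible reward.

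SEMI-RAND (Dong, Luo and Ma, 2019, Appendix D.1) interpolates the values $0.65\cdot\mathbb I[i\text{ even}]+0.35U_i$ at the points $i/3$, with $U_i$ independent and uniform. Each of its six pieces fails to expand with probability $\frac12(2/21)^2$. Theorem 4.1 thus applies to its dynamics with probability at least $1-12/441>0.97$.

**Corollary 4.2.** *In an MDP with a $c$-gap, consider a policy that loses less than $cH$. If it is greedy for ReLU $Q$-networks of depth $L$ and width $m$, then $L\log(m+1)=\Omega(H)$. If it is a softmax of ReLU networks of any size, then at some time step the product of the layer norms is $e^{\Omega(H)}$.*

The corollary follows from the bounds in Section 3. For Lipschitz rewards the exponential order is tight. Indeed, the optimal $Q$-functions are $e^{O(H)}$-Lipschitz, so acting greedily at the centers of a grid of mesh $e^{-CH}$ loses at most $1$. A planner achieves the same accuracy from $O(H)$ bits of each model parameter.

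*Proof Sketch of Theorem 4.1.* For almost every $f$, distinct inverse branches of length $k$ are $e^{-Ck}$-separated. This limits how much probability different action sequences can move to the same place. It gives the density bound $(2P(\pi))^C$ at all times. The states from which one can stay near $O$ for most of the window have measure $e^{-\Omega(H)}$, so a small policy rarely starts the window in one of them.

For the planner, we find inverse branches of a common slope whose images overlap heavily. A Fourier estimate shows that their iterates spread evenly at scales exponentially finer than their images. Hence a constant fraction of initial states can be steered exponentially close to $O$. The full proof is in Appendix A.2. ∎

### 4.2 Randomly generated MDPs with a stationary reward

RAND has two actions and reward $r(s)=s$. Each map has three pieces, with kinks and values drawn independently and uniformly (Dong, Luo and Ma, 2019, Appendix D.1).

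**Theorem 4.3.** *With positive probability, a RAND MDP has the following property. For some $c>0$, the discounted objective has a $c$-gap at every sufficiently large horizon.*

*Proof Sketch.* An irreversible transition takes the place of the window. The planner prepares in a chaotic region and then moves exponentially close to a repelling fixed point of high reward. On leaving that point, every trajectory falls into an absorbing set of lower average reward. The planner stays near the point for $\Omega(H)$ steps. A policy $\pi$ stays for $O(\log(HP(\pi)))$ discounted steps on average. The proof is in Appendix A.3. ∎

### 4.3 Higher dimensions and arbitrary architectures

Let $F_a:\mathbb T^d\to\mathbb T^d$ be $C^2$ maps such that all singular values of $DF_a$ exceed $|\mathcal A|$. Draw offsets $b_a$ independently and uniformly from the ball of radius $\sigma$, and put $f_a=F_a+b_a$.

The task is to balance at an equilibrium. Let $p$ be a fixed point of $f_0$, chosen as a measurable function of $f_0$. Let $r(s)=R(s-p)$, where $R:\mathbb T^d\to[0,1]$ is continuous and $R^{-1}(1)=\{0\}$.

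**Theorem 4.4.** *For all sufficiently small $\alpha,\sigma>0$ and every $\delta>0$, there is $c>0$ such that, for each sufficiently large $H$, the window objective has a $c$-gap with probability at least $1-\delta$.*

The simplest instance is $s\mapsto3s+b_a\bmod1$ with two actions.

A very deep network can have exponential variation. To cover such networks we also perturb the shape of the maps. Fix a smooth bump with values in $[0,1]$ that equals $1$ on the unit cube and is supported inside the concentric cube of triple side. Let $\psi_Q$ be its rescaling to a dyadic cube $Q$. For a fixed smoothness exponent $\beta>2$, set
$$f_a=F_a+b_a+\sigma\sum_{j\ge3}2^{-\beta j}\sum_{Q\text{ of side }2^{-j}}\omega_{a,Q}\,\psi_Q, \tag{1}$$
where the $\omega_{a,Q}$ are independent and uniform in the unit ball.

A *decoder* assigns a controller to each bit string. A controller is any measurable rule that selects actions from the observed states and internal randomness, with no limit on computation. The decoder is fixed before $f$ is drawn, but the string may be chosen with full knowledge of $f$ and $r$.

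**Theorem 4.5.** *Let $f$ be given by (1). For all sufficiently small $\alpha,\sigma>0$ and every $\delta>0$, there is $c>0$ such that the following holds for each sufficiently large $H$ and every decoder. With probability at least $1-\delta$, every controller $\pi$ described by at most $e^{cH}$ bits has window return $\eta(\pi)\le\eta^\star-cH$.*

The theorem covers finite-precision networks of any depth and activation, recurrent networks, transformers, and planners with a stored model.

Given $F$, truncating (1) describes the dynamics to uniform error $\varepsilon$ with $O(\varepsilon^{-d/\beta}\log(1/\varepsilon))$ bits. Any inverse-polynomial accuracy for the dynamics therefore has polynomial cost. In contrast, approximating $Q^\star$ to uniform error $c/3$ needs $e^{\Omega(H)}$ bits, because the resulting greedy policy would lose at most $2cH/3$.

*Proof Sketch of Theorems 4.4 and 4.5.* The random offset makes the endpoints of different action words pairwise independent up to a constant factor. The planner then succeeds by a second moment bound. A policy of small variation again cannot concentrate the state.

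For Theorem 4.5, we run a fixed controller for $M=e^{cH}$ episodes. In each unvisited small cube, the unseen coefficient acts as noise. The visited cubes are too sparse to support many trajectories. The probability of succeeding in all $M$ episodes is consequently small enough for a union bound over all $M$-bit strings. The proofs are in Appendices A.4 and A.5. ∎

### 4.4 Continuous actions remove the gap

Add a continuous input on the torus, so that $s_{h+1}=f_{a_h}(s_h)+u_h$ with $|u_h|\le b$. Assume only that the maps $f_a$ and the reward are Lipschitz, and use the window objective.

**Proposition 4.6.** *Let $\varepsilon,\delta\in(0,1)$. For all $b\in[0,1]$ outside a set of measure $\delta$, some policy loses at most $\varepsilon$ and uses, at each step, one evaluation of $f$ and a table with $O((H/\varepsilon\delta)^d)$ entries.*

*Proof.* Put $\Delta=\varepsilon\delta/(3H)$. The optimum $\eta_b^\star\in[0,H]$ is nondecreasing in $b$, so $\int_\Delta^1(\eta_b^\star-\eta_{b-\Delta}^\star)\,db\le H\Delta$. Outside a set of measure $\Delta+2H\Delta/\varepsilon\le\delta$, we have $b\ge\Delta$ and $\eta_b^\star-\eta_{b-\Delta}^\star\le\varepsilon/2$.

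Let $V_h$ be the optimal value at time $h$ for the bound $b-\Delta$. Divide the torus into $O(\Delta^{-d})$ cubes on which $r$ and each $f_a$ vary by at most $\Delta$. In each closed cube take a maximizer of $V_h$, and store its optimal action $a$ and successor $y$. From any $s$ in the cube, play $a$ and $u=y-f_a(s)$. Then $|u|\le b$, and the current reward plus $V_{h+1}(y)$ is at least $V_h(s)-\Delta$. Summing over $h$ gives a further loss of at most $H\Delta\le\varepsilon/2$. ∎

## 5 Discussions and Conclusion

For expanding dynamics with discrete actions, an exponential gap between models and policies is the typical case on the tracking task. When the dynamics have finitely many parameters, planning avoids the exponential memory cost. When they are merely smooth, Theorem 4.5 shows that a planner pays that cost too.

Several questions remain.

1. The almost-everywhere and high-probability results use a tracking reward and a final window. For the stationary reward we prove only positive probability. Which stationary MDPs have a gap?
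2. Our constants are small and mostly not explicit. What is the exact exponent?
3. We assume uniform expansion. Does the gap persist for mechanical systems, which also have contracting directions?
4. Theorem 4.5 needs infinitely many random parameters and gives the controller no exact simulator. Can subexponentially many simulator calls help?

## A Omitted Proofs in Section 4

Throughout, $\Lambda>1$ and $\Lambda_+$ are lower and upper bounds on the expansion in one step.

### A.1 Two general lemmas

Let $L_a$ send a density to its image under $f_a$. Put $\mathcal L=\sum_aL_a$, and let $B\ge\max(1,\|\mathcal L1\|_\infty)$.

Given a set $U$ and $\kappa>0$, call $n$ consecutive states *lucky* if at most $\kappa n$ of them lie outside $U$. For $w\in\mathcal A^n$, let $E_w$ be the set of $s_0$ for which $s_0,\dots,s_{n-1}$ are lucky under $w$. Put $E=\bigcup_wE_w$.

**Lemma A.1.** *Suppose $\|\mathcal L^k1_U\|_\infty\le\theta<1$ for some $k$. There are $\kappa,c,C>0$, depending only on $k,\theta,B$, such that for all $\varphi\ge0$,*
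$$\sum_{w\in\mathcal A^n}\int_{E_w}\varphi\le Ce^{-cn}\|\varphi\|_\infty.$$
*In particular, $|E|\le Ce^{-cn}$.*

*Proof.* Let $\chi$ equal $1$ on $U$ and $\varepsilon=(1-\theta)/(2B^k)$ elsewhere. Put $\mathcal K\varphi=\mathcal L(\chi\varphi)$. Then $\mathcal K^k1\le\mathcal L^k\chi\le(1+\theta)/2$, so $\|\mathcal K^n1\|_\infty\le Ce^{-2cn}$. The product of $\chi$ along a lucky path is at least $\varepsilon^{\kappa n}$. The sum is therefore at most $\varepsilon^{-\kappa n}\int\mathcal K^n\varphi$. Choose $\kappa$ with $\varepsilon^{-\kappa}\le e^c$. ∎

**Lemma A.2.** *Suppose $r\le1-\Delta$ outside $U$, and $V^\star\ge n-\kappa\Delta n/2$ on a set $G$ of measure at least $c_0$. If the window is lucky under $\pi$ with probability at most $c_0/4$, then $\eta^\star-\eta(\pi)\ge c_0\kappa\Delta n/4$.*

*Proof.* We have $V^\pi(s)\le n-\kappa\Delta n\Pr(\text{not lucky}\mid s_0=s)$. Integrate $V^\star-V^\pi$ over $G$, and use $V^\star\ge V^\pi$ elsewhere. ∎

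### A.2 Proof of Theorem 4.1

Index the pieces of all actions by $I$. Piece $i$ has action $a_i$, domain $D_i$, slope $m_i$ and affine inverse $g_i:\mathbb R\to\mathbb R$. The domains of each action partition $[0,1]$.

For $u\in I^k$ put $g_u=g_{u_1}\circ\cdots\circ g_{u_k}$ and $m_u=\prod_jm_{u_j}$. The *cylinder* $C_u$ is the open interval of states that pass through the interiors of $D_{u_1},\dots,D_{u_k}$ under the corresponding actions. On $C_u$ these actions apply $g_u^{-1}$.

The *type* of $u$ is its vector of letter counts. There are at most $(k+1)^{|I|}$ types, and the type determines $m_u$.

Call the pieces *nonresonant* if the following hold.

- **(N1)** For some $C$, all $k$ and all distinct $u,v\in I^k$, we have $|g_u(0)-g_v(0)|\ge e^{-Ck}$.
- **(N2)** For every nonempty $u$, the number $|m_u|$ lies in the full-measure set $\Theta$ of Lemma B.2.

**Lemma A.3.** *Almost every expanding dynamics is nonresonant.*

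*Proof.* Let $x_i$ be the root of the affine extension of piece $i$. The roots are distinct almost everywhere. Indeed, of two pieces, one has an endpoint value not shared with the other. Its root is an injective function of that value, provided its other endpoint value is nonzero.

Fix a dynamics with distinct roots, and divide all values by $z\in[1,\Lambda)$. By polar coordinates it suffices to treat almost every $z$. Condition (N2) holds almost everywhere because $m_u$ becomes $m_uz^{-k}$.

The inverse pieces become $x_i+zy/m_i$, so
$$g_u(0)=\sum_{j=1}^k\frac{x_{u_j}z^{j-1}}{m_{u_1}\cdots m_{u_{j-1}}}.$$
Fix $1<R_1<R_2<\Lambda$. Removing the common prefix of $u\ne v$ writes $g_u(0)-g_v(0)$ as a factor of modulus at least $\Lambda_+^{-k}$ times a polynomial in $z$. These polynomials are uniformly bounded on $|z|\le R_2$. Their constant terms have modulus at least $\min_{i\ne j}|x_i-x_j|$.

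By Lemma B.1, the set of $z\in[1,R_1]$ where one of the polynomials for length $k$ has modulus below $e^{-C'k}$ has measure at most $C|I|^{2k}e^{-cC'k}$. This is summable for large $C'$. The Borel–Cantelli lemma gives (N1) for all large $k$, and the finitely many remaining polynomials vanish only on a null set. Finally let $R_1\uparrow\Lambda$. ∎

From now on the pieces are nonresonant. Functions on $[0,1]$ are extended by zero.

**Lemma A.4 (density bound).** *For every $\varphi\ge0$ of bounded variation,*
$$\|\mathcal L^k\varphi\|_\infty\le(k+1)^{|I|}\Lambda^{-k}\big(\operatorname{Var}\varphi+e^{Ck}\|\varphi\|_1\big). \tag{2}$$
*Under any Markov policy $\pi$, the density $\rho_h$ of $s_h$ is at most $(2P(\pi))^C$ for every $h$.*

*Proof.* We have $\mathcal L^k\varphi(y)\le\Lambda^{-k}\sum_{u\in I^k}\varphi(g_u(y))$. Within one type the maps $g_u$ are parallel, so the points $g_u(y)$ are $\varepsilon$-separated for $\varepsilon=e^{-Ck}$. For each such point $x$,
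$$\varphi(x)\le\operatorname{Var}_{[x,x+\varepsilon)}\varphi+\varepsilon^{-1}\int_x^{x+\varepsilon}\varphi.$$
Summing over these disjoint intervals and then over types proves (2).

Put $P=P(\pi)$ and $\phi_i=\pi_h(a_i\mid\cdot)1_{D_i}$. Then $\sum_i\phi_i\le1$, $\sum_i\operatorname{Var}\phi_i\le P+2|I|$, and
$$\rho_{h+1}=\sum_i|m_i|^{-1}(\rho_h\phi_i)\circ g_i\le\mathcal L\rho_h.$$
Fix a finite time range starting at $0$, and let $D\ge1$ be the maximum of $\sup\rho_h$ over it. The product rule for variation gives
$$\operatorname{Var}\rho_{h+1}\le\Lambda^{-1}\big(\operatorname{Var}\rho_h+(P+2|I|)D\big).$$
Since $\operatorname{Var}\rho_0=2$, we get $\operatorname{Var}\rho_h\le C_1PD$ throughout the range.

Choose $k=O(\log2P)$ with $(k+1)^{|I|}\Lambda^{-k}C_1P\le1/2$. For $h\ge k$, applying (2) to $\rho_{h-k}$ gives $\sup\rho_h\le D/2+e^{Ck}$. For $h<k$ we have $\sup\rho_h\le|I|^k$. Thus $D\le e^{O(k)}$, independently of the range. ∎

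A *horseshoe* is a closed interval $J$ together with a set $\mathcal U\subset I^\ell$ such that:

- the maps $g_u$, $u\in\mathcal U$, have a common slope $\lambda$;
- $g_u(J)\subset C_u\cap J^\circ$ for each $u\in\mathcal U$, where $J^\circ$ is the interior of $J$;
- $|\mathcal U||\lambda|>1$.

Replacing $\mathcal U$ by $\mathcal U^2$ makes $\lambda$ positive.

**Lemma A.5.** *Every expanding dynamics has a horseshoe.*

*Proof.* Choose $q$ with $\Lambda^q\ge4$. Let $\varepsilon_0$ be the least length of a nonempty cylinder $C_u$ with $u\in I^q$. Divide $[0,1]$ into closed intervals $J_1,\dots,J_N$ of length $\varepsilon=1/N\le\varepsilon_0/4$.

Fix $i$ and an action sequence. After $qt$ steps, its cylinders cut $J_i^\circ$ into intervals $Y$ with slopes $m_Y$. Put $Z_t=\sum_Y|m_Y|^{-1}$. The next $q$ actions cut $Y$ into at most $2+|m_Y||Y|/\varepsilon_0$ parts. Hence
$$Z_{t+1}\le Z_t/2+\varepsilon/(4\varepsilon_0).$$
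Since $Z_0=1$, we have $Z_t\le1/4$ for $t\ge3$.

The open image of $Y$ contains at least $|m_Y||Y|/\varepsilon-2$ of the intervals $J_j$. Counting each with weight $|m_Y|^{-1}$ gives a total of at least $1-2Z_t\ge1/2$.

Let $M_{ij}$ be the sum of $|m_u|^{-1}$ over all $u\in I^{qt}$ with $g_u(J_j)\subset C_u\cap J_i^\circ$. Summing over action words gives $\sum_jM_{ij}\ge2^{qt}/2$. So every $i$ has a successor $j$ with $M_{ij}\ge2^{qt}/(2N)$.

Following successors produces a cycle of length at most $N$. For large $t$, concatenating along this cycle gives words that map one interval into its interior. They have a common length $\ell\le Nqt$ and total weight at least $2^{qt}/(2N)$. The number of types is polynomial in $t$, so for large $t$ one type has weight above $1$. ∎

**Lemma A.6 (targeting).** *Fix a horseshoe with $\lambda>0$. There are $c,c_0>0$, depending only on its maps $g_u$, with the following property. For every $y\in J^\circ$ and all large $T$, the states that can be steered within $e^{-cT}$ of $y$ in exactly $\ell T$ steps have measure at least $c_0$.*

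*Proof.* Put $N=|\mathcal U|$. Let $X_0,X_1,\dots$ be independent and uniform on $\{g_u(0):u\in\mathcal U\}$. Let $\nu_T$ be the law of $\sum_{j<T}\lambda^jX_j$, which is supported on the points $g_v(0)$ with $v\in\mathcal U^T$.

Choose $k$ with $N^{k-1}\lambda^k>1$. Write $\nu_T=\tau_T*\tau'_T$, where $\tau'_T$ uses the indices divisible by $k$ and $\tau_T$ uses the others. Let $\varepsilon>0$ be small, and consider integers $1\le m\le(1+\varepsilon)T$.

*The first factor has small energy.* The limit $\tau_\infty$ is the uniform self-similar measure of $N^{k-1}$ maps of slope $\lambda^k$. These maps are exponentially separated by (N1), as one sees by fixing the omitted letters. Lemma B.3 therefore applies. The measures $\tau_T$ and $\tau_\infty$ can be coupled within distance $C\lambda^T$. With Lemma B.4 we obtain
$$\int_{|\xi|\le\lambda^{-m}}|\widehat{\tau_T}|^2\le C_\varepsilon\lambda^{-m}\lambda^{(1-\varepsilon)\min(m,T)}\le C_\varepsilon\lambda^{-2\varepsilon m}. \tag{3}$$

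*The second factor decays.* Let $b>0$ be the difference of two values of $X_0$. The characteristic function of $X_0$ has modulus at most $1-c\|b\xi\|^2$, where $\|\cdot\|$ denotes distance to the integers. Put $\theta=\lambda^{-k}$, which lies in $\Theta$ by (N2). Let $\zeta$ be its constant in Lemma B.2.

For $\lambda^{1-m}\le|\xi|\le\lambda^{-m}$, write $b|\xi|=x\theta^M$ with $x\in[1,\theta)$ and $M=m/k+O(1)$. Then
$$|\widehat{\tau'_T}(\xi)|\le\prod_{0\le i<T/k}\big(1-c\|x\theta^{M-i}\|^2\big).$$
The exponents $M-i$ cover $0,\dots,M-1$ with at most $\varepsilon M+O(1)$ omissions. If $\varepsilon\le\zeta/2$, at least $\zeta M/2-O(1)$ factors are at most $1-c\zeta^2$. Thus
$$|\widehat{\tau'_T}(\xi)|\le Ce^{-c_1m}, \tag{4}$$
with $c_1>0$ independent of $\varepsilon$.

*Conclusion.* Fix $\varepsilon$ so small that also $\lambda^{-2\varepsilon}\le e^{c_1}$. Put $x_T=\lambda^{\lfloor(1+\varepsilon)T\rfloor}$. Combining (3) and (4) and summing over $m$ gives
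$$\int_{|\xi|\le1/x_T}|\widehat{\nu_T}|^2\le C.$$
By Lemma B.4, the convolution of $\nu_T$ with the uniform density on $[-x_T,x_T]$ has bounded $L^2$ norm. By Cauchy–Schwarz, its support has measure at least $c_0$.

Translating this support by $\lambda^Ty$ gives
$$\bigcup_{v\in\mathcal U^T}g_v\big([y-x_T\lambda^{-T},\,y+x_T\lambda^{-T}]\big).$$
For large $T$ we have $x_T\lambda^{-T}\le e^{-cT}$, and the displayed interval lies in $J$. Its image under $g_v$ then lies in $C_v$, so the actions of $v$ perform the required steering. ∎

*Proof of Theorem 4.1.* Take a horseshoe with $\lambda>0$. For $u\in\mathcal U$, the fixed point of $g_u$ is a periodic point in $J^\circ$.

Let $O$ be reached from $y\in J^\circ$ in $t_0$ steps, and put $T=\lfloor(H-n-t_0)/\ell\rfloor$. From the set given by Lemma A.6, steer close to $y$ and then copy the actions that take $y$ to $O$ and around it. Throughout the window, the distance to $O$ is at most $C\Lambda_+^ne^{-cT}$. This tends to zero for $\alpha\le\alpha_0$, where $\alpha_0$ depends only on the dynamics. Hence $V^\star\ge n-o(n)$ on a set of measure at least $c_0$.

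Let $U$ be a union of small intervals around the points of $O$. In (2) with $\varphi=1_U$, first take $k$ large and then $|U|$ small. This gives $\|\mathcal L^k1_U\|_\infty\le1/2$. By continuity, $r\le1-\Delta$ outside $U$ for some $\Delta>0$. Lemmas A.1 and A.4 give
$$\Pr(\text{the window is lucky})\le\Pr(s_{H-n}\in E)\le C(2P(\pi))^Ce^{-cn}.$$
This tends to zero if $P(\pi)\le e^{c'H}$ with $c'$ small. Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 4.3

Start from the maps that interpolate the following points:
$$f_0:\ (0,\,0.1),\ (0.06,\,0.01),\ (0.1,\,0.795),\ (1,\,0.795);$$
$$f_1:\ (0,\,0),\ (0.8,\,0.88),\ (0.85,\,0.83),\ (1,\,0.65).$$
The middle piece of $f_1$ has slope $-\mu$, with $\mu=1$, and fixed point $p=0.84$. We perturb the slopes and intercepts slightly, keeping $f_1(0)>0$ and $\mu>1$. These are smooth local coordinates for the kinks and values, so RAND has positive density in them.

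All pieces now expand except the last piece of $f_0$. By the proof of Lemma A.3, the other five are nonresonant for almost every perturbation.

**An upper bound for small policies.** Put
$$Z_-=[0.792,\,0.807],\qquad\Gamma=(0.807,\,0.870),\qquad Z_+=[0.870,\,0.881].$$
For the unperturbed maps,
$$f_1(Z_-)=[0.8712,\,0.88],\quad f_1(Z_+)=[0.7928,\,0.806],\quad f_1(\Gamma)=(0.806,\,0.873).$$
Also $s+f_a(s)\le1.676$ on $Z_+$ for both actions. The following statements therefore hold for all small perturbations.

1. All states after the first are below $0.881$, and $p>0.8399$.
2. The set $Z=Z_-\cup Z_+$ is absorbing. The last piece of $f_0$, whose domain contains $Z\cup\Gamma$, maps into $Z_-$.
3. For $s\in Z_+$, both actions lead into $Z_-$ and satisfy $s+f_a(s)\le1.677$.
4. For $s\in\Gamma$, we have $f_1(s)\in Z\cup\Gamma$ and $|f_1(s)-p|\ge\mu|s-p|$.

Pair each visit to $Z_+$ with its successor. Every partial sum of $s_h-0.8385-\mathbb I[s_h\in\Gamma]$ is then at most $2$, which accounts for the initial state and one unpaired final state. A discounted sum is a convex combination of partial sums. Therefore
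$$V^\pi(s)\le0.8385H+2+\mathbb E[N_\Gamma\mid s_0=s],\qquad N_\Gamma=\sum_h\gamma^h\,\mathbb I[s_h\in\Gamma]. \tag{5}$$

The visits to $\Gamma$ form a single run, along which the distance to $p$ grows by a factor of at least $\mu$ per step. So at most $L$ visits have $|s_h-p|\ge\mu^{-L}$.

A trajectory in $\Gamma$ has never used the last piece of $f_0$. The proof of Lemma A.4 applies to the subprobability density of trajectories that have avoided this piece, since it uses only $\sum_i\phi_i\le1$. Thus
$$\mathbb EN_\Gamma\le L+2H\mu^{-L}(2P(\pi))^C.$$
Choosing $L$ to make the second term at most $1$ gives $\mathbb EN_\Gamma\le C\log(2HP(\pi))$.

**A lower bound for the planner.** Before perturbation, the two compositions of the first pieces of $f_0$ and $f_1$ have inverses
$$y\mapsto(0.1-y)/1.65,\qquad y\mapsto(0.11-y)/1.65.$$
Both send $J=[0.03,0.05]$ into its interior, and all intermediate states lie in $(0,0.06)$. Since $2/1.65>1$, they form a horseshoe. Moreover, $y=0.84/1.1^{32}\approx0.040$ lies in $J^\circ$ and reaches $p$ after $32$ uses of action $1$. These facts persist under perturbation, with $y$ adjusted. The two slopes remain equal, since each is the product of the same two numbers.

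Apply Lemma A.6 to the squared horseshoe, for which $\ell=4$. Its constants depend only on the two first pieces. Hence a single exponent $c_1>0$ works on a positive-measure set of choices of these pieces. Now require $0<\log\mu\le10^{-6}c_1$. By Fubini's theorem, the resulting set of MDPs has positive measure.

Take $T=\lfloor10^{-5}H\rfloor$. From a set $G$ of measure at least $c_0$, the planner comes within $Ce^{-c_1T}$ of $p$ at time $4T+32$. By playing action $1$, it then stays within $10^{-4}$ of $p$ for at least $c_1T/\log\mu-O(1)\ge10H-O(1)$ steps. On $G$, for large $H$,
$$V^\star\ge0.8398\big(e^{-4\cdot10^{-5}}-e^{-10}-o(1)\big)H\ge0.8395H.$$
Integrating over $G$ and using (5) gives
$$\eta^\star-\eta(\pi)\ge10^{-3}c_0H-C\log(2HP(\pi)),$$
which proves the theorem. ∎

### A.4 Proof of Theorem 4.4

We treat the offset model and model (1) together. For small $\sigma$, all possible maps have uniformly bounded first and second derivatives and expansion at least some $\Lambda>|\mathcal A|\ge2$.

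We use the standard properties of expanding torus maps. Each $f_w$ lifts to a diffeomorphism of $\mathbb R^d$ whose inverse $g_w$ is $\Lambda^{-|w|}$-Lipschitz. In particular, $f_0$ has a fixed point. Summing a geometric series along backward orbits shows that $\log|\det Dg_w|$ is Lipschitz, uniformly in $w$. The image of the uniform distribution under $f_w$ therefore has a density with bounded ratios, which must lie between $c$ and $C$.

Choose $\varrho>0$ so that every $f_a$ is injective on balls of radius $4\varrho$, and fix a finite $\varrho$-net. Let $U\subset U'$ be the balls of radii $2\varrho$ and $4\varrho$ around a net point nearest to $p$. Then $r\le1-\Delta$ outside $U$ for a uniform $\Delta>0$, and
$$\|\mathcal L1_{U'}\|_\infty\le|\mathcal A|\Lambda^{-d}<1.$$
Lemma A.1 applies to both balls with the same constants.

**Lemma A.7 (targeting).** *With probability at least $1-\delta$, the initial states that can be steered within $Ce^{-cH}$ of $p$ at time $H-n$ have measure at least $c\delta$.*

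*Proof.* Condition on everything except $b=b_1$. This fixes $p$. When bounding an expectation from above we may take $b$ uniform on $\mathbb T^d$, at the cost of a constant factor.

Fix a large integer $q$, and put $T=\lfloor(H-n)/q\rfloor$. Consider the $2^T$ words made of $T$ blocks, each equal to $0^q$ or $10^{q-1}$. Pad them with initial zeros to length $H-n$. Let $W$ be the ball of volume $2^{-T}$ around $p$, and let $X(x)$ count the words that take $x$ into $W$. For every $b$ we have $c\le\int X\le C$.

We claim that for distinct words $w,w'$ and uniform $(x,b)$, the pair $(f_w(x),f_{w'}(x))$ has density at most $C$. After their common prefix, the state has bounded density for each $b$. We may therefore remove the prefix and assume that $w=1v$, where $v$ starts with $0^{q-1}$ and $w'$ starts with $0^q$.

Write $f_1=F+b$ and use the coordinates $(x,z)$, where $z=F(x)+b$. This change preserves measure. On lifts, the pair of endpoints equals $(y,y')$ exactly when
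$$z=g_v^b(y),\qquad x=g_{w'}^b(y'),\qquad b=z-F(x). \tag{6}$$
Both inverse maps are $\Lambda^{1-q}$-Lipschitz in $b$, because of the initial zeros. For large $q$, (6) is a fixed-point equation in $(x,z)$ with contraction constant at most $1/2$. It has a unique solution. Differentiating shows that the Jacobian of $(y,y')\mapsto(x,z)$ is within constant factors of
$$|\det Dg_v^b(y)|\,|\det Dg_{w'}^b(y')|. \tag{7}$$

If $(y,y')$ moves by $O(1)$, then $b$ moves by $O(\Lambda^{-|w|})$. The orbit points $i$ steps before the end then move by $O(\Lambda^{-i})$, so (7) changes by a bounded factor. The density on the torus is the sum of the Jacobians over integer translates of $(y,y')$. It has bounded ratios and integral $1$, which proves the claim.

It follows that $\mathbb E\int X^2\le C(2^T|W|+4^T|W|^2)\le C$. With probability at least $1-\delta$ we have $\int X^2\le C/\delta$. Cauchy–Schwarz then gives $|\{X>0\}|\ge c\delta$. ∎

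From these initial states, playing action $0$ during the window gives $V^\star\ge n-o(n)$, provided $\alpha$ is small.

**Lemma A.8.** *For every Markov policy, every measurable set $S$ and all $h,k$,*
$$\Pr(s_h\in S)\le C|\mathcal A|^k\big(|S|+hP(\pi)\Lambda^{-k}\big).$$

*Proof.* Generate each action by comparing an independent uniform seed with the cumulative action probabilities. Call step $j$ *fragile* if the resulting rule, for that seed, is not constant on $B(s_j,\Lambda^{-k})$.

We claim that on the event that no step before $h$ is fragile, $s_h$ has subprobability density at most $C|\mathcal A|^k$. For $h<k$ this follows by summing over words. Otherwise, fix the seeds and an endpoint $y$. Each contributing trajectory has an action word $w$ and an inverse branch $g$ of $f_w$. It contributes $|\det Dg(y)|$, which is at most a constant times the volume of its cell $g(B(y,1/4))$.

Under $w$, every point of the cell stays within $\Lambda^{-k}$ of the trajectory up to time $h-k$. Since no step is fragile, the policy takes the same first $h-k$ actions on the whole cell. So two intersecting cells with the same last $k$ actions have the same word, and hence the same branch. The cells with a given suffix are thus disjoint. Summing over the $|\mathcal A|^k$ suffixes proves the claim.

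Given the past, step $j$ is fragile with probability at most
$$|\mathcal A|\sum_a\operatorname*{osc}_{B(s_j,\Lambda^{-k})}\pi_j(a\mid\cdot).$$
By the claim, it is the first fragile step with probability at most $C|\mathcal A|^kP(\pi)\Lambda^{-k}$. Sum over $j<h$. ∎

To finish the proof of Theorem 4.4, take $S=E$, $h=H-n$ and $k=\lfloor c'n\rfloor$. Choose $c'$ so small that $|\mathcal A|^k|E|\to0$. Since $\Lambda>|\mathcal A|$, the second term also tends to zero when $P(\pi)\le e^{c''H}$ with $c''$ small. Lemmas A.2 and A.7 give the gap. ∎

### A.5 Proof of Theorem 4.5

Fix a net point and its two balls $U\subset U'$, independently of $f$. Call an episode lucky if its window is lucky for $U$.

**Lemma A.9.** *Run a fixed controller for $M$ episodes in the same random dynamics (1), with independent initial states and seeds. For large $H$, all episodes are lucky with probability at most $\big((MH)^Ce^{-cn}\big)^M$.*

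*Proof.* Choose $k=O(\log MH)$ with $MH(|\mathcal A|\Lambda^{-d})^k\le1$. Let $\varepsilon$ be the largest power of two with $8\sqrt d\,H\varepsilon\Lambda_+^k<1$. Then $\varepsilon^{-1}\le(MH)^C$ and $H\varepsilon<1$.

*Step 1: small sets support few paths.* Let $\Omega$ be a union of at most $MH$ balls of radius $2\sqrt d\,H\varepsilon$, and let $\Omega'$ be obtained by doubling the radii. Every word of length $k$ acts injectively on each doubled ball. Hence $\|\mathcal L^k1_{\Omega'}\|_\infty\le1$. All iterates of the operator $\varphi\mapsto\mathcal L(1_{\Omega'}\varphi)$, applied to $1$, are therefore at most $B^k\le(MH)^C$.

Call a path *$(\Omega,U)$-admissible* if its first $t$ states lie in $\Omega$ and its next $n$ states are lucky for $U$. By Lemma A.1, for every $t$ and every realization of the dynamics,
$$\sum_{w\in\mathcal A^{t+n}}\big|\{x:\text{the path from }x\text{ under }w\text{ is }(\Omega',U')\text{-admissible}\}\big|\le(MH)^Ce^{-cn}. \tag{8}$$

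*Step 2: fresh steps.* Let $Q$ be the dyadic cube of side $\varepsilon$ containing the current state. Call the step *fresh* if the tripled cube contains no earlier state of this or any previous episode. Each non-fresh state is within $2\sqrt d\,\varepsilon$ of an earlier state.

Consider a lucky episode, and let $h$ be its last fresh step before the window. The path from $s_{h+1}$ is $(\Omega,U)$-admissible with $t=H-n-h-1$, where $\Omega$ is centered at all states visited through step $h$.

If there is no such step, the path from $s_0$ is admissible with $\Omega$ centered at the states of earlier episodes. Since $s_0$ is independent and uniform, (8) bounds the conditional probability of this second case.

*Step 3: a fresh coefficient acts as noise.* Fix $h,Q,a$. Consider the event that all earlier episodes were lucky and that step $h$ of the current episode is fresh, with cube $Q$ and action $a$. This event does not depend on $\omega_{a,Q}$. On it, the history through the choice of that action does not depend on $\omega_{a,Q}$ either.

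Condition on all other randomness, on this event. Then $\Omega$ is fixed, and $v=\sigma\varepsilon^\beta\omega_{a,Q}$ is uniform in a ball of radius $\sigma\varepsilon^\beta$. Since $\psi_Q(s_h)=1$, we have $s_{h+1}=\bar x+v$ for a fixed $\bar x$. Write $f^v$ for the dynamics. The path may return to $Q$, so later steps can also depend on $v$.

Fix a word $w$ for the remaining actions. Let $\mathcal V_w$ be the set of $v$ for which the resulting path is $(\Omega,U)$-admissible. On lifts, its endpoint $Y(v)$ equals $y$ exactly when
$$\bar x+v=g_w^v(y).$$
Every point of the backward orbit of $y$ is Lipschitz in $v$ with constant $\sum_{i\ge1}\Lambda^{-i}<1$. Thus $Y$ is injective, and differentiation gives
$$|\det DY(v)|^{-1}\le C|\det Dg_w^v(y)|.$$

The backward orbits of $y$ under $f^v$ and $f^0$ stay within $|v|$ of each other. At each step their derivatives differ by $O(|v|/\varepsilon)=O(\varepsilon)$. Since $H\varepsilon<1$, we get $|\det Dg_w^v(y)|\le C|\det Dg_w^0(y)|$. Two changes of variables now give
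$$|\mathcal V_w|\le C\,\big|g_w^0(Y(\mathcal V_w))\big|.$$

The set on the right lies within $2\varepsilon$ of $\bar x$, so it embeds in the torus. Its paths under $f^0$ and $w$ are $(\Omega',U')$-admissible. Sum over $w$, apply (8) to $f^0$, and divide by the volume of the ball containing $v$. The probability that some continuation is admissible is at most
$$C(\sigma\varepsilon^\beta)^{-d}(MH)^Ce^{-cn}\le(MH)^{C'}e^{-cn}.$$

*Step 4: conclusion.* For fixed $h$, the events in Step 3 are disjoint as $(Q,a)$ varies. Sum over $h$ and add the case with no fresh step. Given that all earlier episodes were lucky, the current one is lucky with probability at most $(MH)^Ce^{-cn}$. Multiplying over the episodes proves the lemma. ∎

*Proof of Theorem 4.5.* Take $M=\lceil e^{c'H}\rceil$, with $c'$ so small that $\epsilon_H=(MH)^Ce^{-cn}$ tends to zero. For a fixed string and net point, let $X(f)$ be the probability of a lucky episode given $f$. Lemma A.9 says that $\mathbb EX^M\le\epsilon_H^M$. Hence
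$$\Pr(X>4\epsilon_H)\le4^{-M}.$$

There are fewer than $2^{M+1}$ strings of length at most $M$, and a bounded number of net points. With probability $1-O(2^{-M})$, all of them satisfy $X\le4\epsilon_H$. In particular, this holds for the net point nearest to $p$.

Intersect this event with that of Lemma A.7, applied with $\delta/2$. Lemma A.2 then gives a loss of $\Omega(H)$ for all these controllers simultaneously. ∎

## B Technical Lemmas

The following results are known, and we state them in the form used above.

**Lemma B.1 (Cartan's estimate).** *Let $R_1<R_2$. Let $G$ be holomorphic on $|z|<R_2$, with $|G|\le K$ and $|G(0)|\ge1/K$. Then*
$$|\{z\in[0,R_1]:|G(z)|<\varepsilon\}|\le C\varepsilon^c,$$
*where $c,C>0$ depend only on $K,R_1,R_2$.*

*Proof.* By Jensen's formula, $G$ has boundedly many zeros $z_j$ in a disc of intermediate radius. Divide by their Blaschke product and apply Harnack's inequality to the logarithm of the modulus. This gives $|G(z)|\ge c\prod_j|z-z_j|$ for $|z|\le R_1$, and the bound follows. ∎

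**Lemma B.2 (Erdős–Kahane; Shmerkin, 2014, Proposition 2.2).** *There is a set $\Theta\subset(1,\infty)$ of full measure such that every $\theta\in\Theta$ has a constant $\zeta>0$ with the following property. For all large $M$ and all $x\in[1,\theta]$, at least $\zeta M$ indices $0\le i<M$ satisfy $\|x\theta^i\|\ge\zeta$.*

For a probability measure $\nu$ on $\mathbb R$, write $\mathcal C_\nu(x)=(\nu\times\nu)\{|s-s'|\le x\}$ and $\hat\nu(\xi)=\int e^{2\pi i\xi s}\,d\nu(s)$.

**Lemma B.3 (Shmerkin, 2019; see also arXiv:1907.07121, Theorem 3.1, with $q=2$).** *Let $\nu$ be the uniform self-similar measure of $N$ affine maps of common slope $\lambda\in(0,1)$, with $N\lambda\ge1$. Suppose that for every $k$, the compositions given by distinct words of length $k$ differ at $0$ by at least $e^{-Ck}$. Then $\mathcal C_\nu(x)\le C_\varepsilon x^{1-\varepsilon}$ for all $\varepsilon\in(0,1)$ and $x>0$.*

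**Lemma B.4.** *Let $u_x$ be the uniform density on $[-x,x]$. The quantities*
$$\mathcal C_\nu(x),\qquad x\,\|\nu*u_x\|_2^2,\qquad x\int_{|\xi|\le1/x}|\hat\nu(\xi)|^2\,d\xi$$
*are within absolute constant factors of one another.*

*Proof.* Each is comparable to $\sum_j\nu([jx,(j+1)x))^2$. For the first two this follows from Cauchy–Schwarz. For the third, compare the frequency cutoff with triangular functions from above and below. Their Fourier transforms are Fejér kernels, which are nonnegative, positive near zero and of quadratic decay. ∎
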